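# A Short Proof of the Efficiency Theorems for Long-Term Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorems of Chen and Ritzwoller on estimating long-term treatment effects from a short-term experiment and a long-term observational study. Those theorems give the efficient influence function in two models and show that it is the only influence function. We treat both models with one argument. The formula follows from an exact identity for the increments of the estimand, without decomposing a score or differentiating a nuisance function. Uniqueness follows because the causal assumptions restrict the observed data through a single inequality. We also determine exactly when uniqueness survives a restriction to two-sided submodels.

*Keywords and phrases:* Long-term treatment effects, influence functions, local just-identification.

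## 1. Introduction

An experiment often ends before the outcome of greatest interest can be measured. Athey, Chetty and Imbens (2020a) and Athey, Chetty, Imbens and Kang (2020b) show that an observational sample can supply the missing information. Treatment is recorded in that sample in the first model, and is not recorded in the second. Chen and Ritzwoller (2021, Theorems 3.1–3.4; 2023, Theorems 3.1–3.2) find the efficient influence function in each model and prove that there is no other influence function. For each model, they factor the likelihood, describe the tangent space by five or six score components, and check a conjectured formula against the components. Two further arguments establish uniqueness.

In this paper, we replace these four proofs with two observations. The first concerns the formula, which is a sum of three weights multiplied by three residuals. Let $\psi^Q$ be this sum with the weights computed under a distribution $Q$ and the residuals computed under the true distribution $P$. The residuals telescope, and this gives
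$$
\theta(Q)-\theta(P)=\int\psi^Q\,d(Q-P) \tag{1.1}
$$
for the mean potential outcome $\theta$. Along $dP_t=(1+th)\,dP$, the difference quotient of $\theta$ is therefore exactly $\mathbb E_P[\psi^{P_t}h]$. Finding the derivative requires only continuity of the weights.

The second observation is that, apart from overlap and integrability, the observable content of either model is one inequality between measures. A single family of perturbations preserves this inequality and, together with perturbations that do not affect it, spans every direction. The influence function is then unique, and efficiency needs no separate proof.

Section 2 puts the two models in a common notation. Section 3 states the results. We prove the formulas in their 2023 form, which restores a factor $\gamma(x)/(1-\gamma(x))$ missing from the 2021 statement for the second model. Chen and Ritzwoller credit that correction to Rahul Singh.

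Several ingredients come from earlier work. The representation by weights and residuals appears in the data fusion theory of Li and Luedtke (2023) and in the recursive Riesz representation of Chernozhukov, Newey, Singh and Syrgkanis (2022). Identity (1.1) is a rearrangement of double robustness (Bang and Robins, 2005). Chen and Ritzwoller note that property after deriving their formula, whereas we use it as the proof. Chen, Kennedy and Balakrishnan (2026) study the general relation between orthogonal moments and pathwise differentiability.

The quickest other routes to the formula that we know differentiate the nested regressions, either toward point masses (Kennedy, 2022; Balkus, Testa and Hejazi, 2026) or through a Hilbert-space chain rule (Luedtke, 2024). Identity (1.1) removes this differentiation, and it needs neither point masses nor a general calculus. Those routes also leave one to show that the causal model is locally nonparametric. For that step we pass from the structural model to its observable restrictions, as Chen and Xie (2025) do for other models. Our inequality is a form of the consistency bounds of Manski (1990) and Tian and Pearl (2000); see Obradović (2024) for partial identification in this setting.

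Section 4 concludes. Appendix A contains the proofs, which use only elementary facts about conditional expectation and $L^2$. Appendix B, which those proofs do not need, treats two-sided submodels at the boundary of the model.

## 2. Problem Formulation

### 2.1. Notation

We write $P_*$ for the law of the complete data and $P$ for the law of the observed data. A superscript $Q$ indicates that a quantity is computed under $Q$. Quantities without a superscript are computed under $P$. The space of square-integrable functions with mean zero is $L_0^2(P)$. Statements about conditional laws hold almost surely.

### 2.2. Data

Each unit has covariates $X$, a binary treatment $W$, short-term potential outcomes $S(0),S(1)$, and scalar long-term potential outcomes $Y(0),Y(1)$. All take values in Euclidean spaces. Set $S=S(W)$ and $Y=Y(W)$. The indicator $G$ is one in the observational sample and zero in the experiment.

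Let $Z$ collect the variables, other than $X$ and $G$, that both samples record:
$$
Z=Z(W),\qquad
Z(w)=\begin{cases}(w,S(w))&\text{if treatment is observed when }G=1,\\ S(w)&\text{otherwise.}\end{cases}
$$
In either case the data are independent copies of $B=(GY,Z,(1-G)W,G,X)$. Three conditional laws play a role:

- $F_w$ is the law of $Z$ given $X$, $W=w$, $G=0$.
- $H$ is the law of $Z$ given $X$, $G=1$.
- $K$ is the law of $Y$ given $Z$, $X$, $G=1$.

### 2.3. Estimands and Identification

The estimands are
$$
\theta_w=\mathbb E_{P_*}[Y(w)\mid G=1]\qquad\text{and}\qquad\tau=\theta_1-\theta_0,
$$
which Chen and Ritzwoller denote by $\theta_{w,1}$ and $\tau_1$. We number their assumptions as in the 2021 paper.

**Assumption 2.1.** $W\perp(Y(0),S(0),Y(1),S(1))\mid X,G=0$.

**Assumption 2.2.** $G\perp(Y(0),S(0),Y(1),S(1))\mid X$.

**Assumption 2.3.** $G\perp Y\mid S,X$.

**Assumption 2.4.** $W\perp Y(w)\mid S(w),X,G=1$ for $w=0,1$.

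**Assumption 2.5.** $W\perp Y\mid S,X,G=0$.

When treatment is observed in the observational sample, the model imposes Assumptions 2.1, 2.2 and 2.4. When it is not, the model imposes Assumptions 2.1–2.3 and 2.5. In both cases we require $\mathbb E_{P_*}[G|Y(w)|]<\infty$ and the overlap condition
$$
P(G=1\mid Z,X)>0,\qquad P(G=0,W=w\mid X)>0,\qquad w=0,1. \tag{2.1}
$$
These conditions make the estimands and the formulas well defined. The 2021 paper leaves overlap implicit, and the 2023 paper assumes a stronger, uniform version. We write $\mathcal P$ for the set of observed-data laws generated by whichever model is under consideration.

Let $R_w$ be the law of $(X,Z,Y)$ obtained by drawing $X$ from $P(\cdot\mid G=1)$, then $Z$ from $F_w$, and then $Y$ from $K$. The first assertion below is the identification result of Athey et al. (2020a,b).

**Theorem 2.1.** *In either model, the law of $Y(w)$ given $G=1$ is the law of $Y$ under $R_w$, so that $\theta_w=\mathbb E_{R_w}[Y]$. Moreover,*
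$$
H\le F_0+F_1. \tag{2.2}
$$

We may therefore define $q(z,x)=dH/d(F_0+F_1)$, with values in $[0,1]$.

## 3. Semiparametric Efficiency

### 3.1. Nuisance Parameters and Submodels

Put $I_w=\mathbf 1\{G=0,W=w\}$ and $\pi=P(G=1)$. Table 1 lists the remaining nuisance parameters.

**Table 1.** *Nuisance parameters for both models*

| | Given $(Z,X)$ | Given $X$ |
|---|---|---|
| Outcome mean | $\mu(Z,X)=\int y\,dK$ | $\mu_w(X)=\int\mu\,dF_w$ |
| Observational sample | $\gamma(Z,X)=\mathbb E[G\mid Z,X]$ | $\gamma(X)=\mathbb E[G\mid X]$ |
| Experimental arm $w$ | $\lambda_w(Z,X)=\mathbb E[I_w\mid Z,X]$ | $\lambda_w(X)=\mathbb E[I_w\mid X]$ |

For a fixed $w$, define the weights and residuals
$$
\begin{aligned}
\alpha_1&=\frac G\pi, &\qquad \varepsilon_1&=\mu_w(X)-\theta_w,\\
\alpha_2&=\frac{I_w}{\pi}\,\frac{\gamma(X)}{\lambda_w(X)}, & \varepsilon_2&=\mu(Z,X)-\mu_w(X),\\
\alpha_3&=\frac G\pi\,\frac{\gamma(X)}{\lambda_w(X)}\,\frac{\lambda_w(Z,X)}{\gamma(Z,X)}, & \varepsilon_3&=Y-\mu(Z,X),
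\end{aligned}
$$
and set
$$
\psi_w=\alpha_1\varepsilon_1+\alpha_2\varepsilon_2+\alpha_3\varepsilon_3. \tag{3.1}
$$
We assume that $\psi_0$ and $\psi_1$ are square integrable, as influence functions must be. Each term of (3.1) is then square integrable, because $\alpha_2\varepsilon_2=(1-G)\psi_w$ and $\alpha_1\varepsilon_1=G\,\mathbb E[\psi_w\mid G,Z,X]$.

Following van der Vaart (1998, Section 25.3) and Chen and Santos (2018), a *submodel* with score $h\in L_0^2(P)$ is a family $\{P_t:0\le t<\delta\}\subset\mathcal P$ with $P_0=P$ whose densities satisfy
$$
(\sqrt{p_t}-\sqrt p)/t\to\tfrac12h\sqrt p\quad\text{in }L^2(\nu) \tag{3.2}
$$
for a dominating measure $\nu$. It is *two-sided* if the same holds for $-\delta<t<\delta$. We call it *regular* if at least one of the following holds uniformly for $t$ near zero and $w=0,1$:

- **(R1)** The integrals $\int(\alpha_j^{P_t}\varepsilon_j)^2\,d(P+P_t)$, $j=1,2,3$, are bounded.
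- **(R2)** Under $P_t$, the probabilities in (2.1) are bounded away from zero and $\mathbb E_{P_t}[GY^2]$ is bounded.

A *tilt* is a family $dP_t=(1+th)\,dP$, where $h$ is bounded and has mean zero. It has score $h$. For small $t$ it changes every conditional probability by a factor bounded away from zero and infinity. Thus a tilt contained in $\mathcal P$ satisfies (R1).

An *influence function* for a parameter is an $f\in L_0^2(P)$ such that the derivative of the parameter along every regular submodel is $\mathbb E[fh]$. It is *efficient* if it lies in the *tangent space*, the closed linear span of the scores. Its variance is then the efficiency bound.

### 3.2. Treatment Observed or Unobserved in the Observational Sample

**Theorem 3.1.** *In either model, $\psi_w$ is the efficient influence function for $\theta_w$, and $\psi_1-\psi_0$ is the efficient influence function for $\tau$.*

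Bayes' rule gives $\alpha_3=Gr_w/\pi$, where $r_w=dF_w/dH$. Evaluating this ratio recovers the formulas of Chen and Ritzwoller. Let $e_w(X)$ and $e_w(S,X)$ be the probabilities of $W=w$ in the experiment, given the indicated variables.

**Corollary 3.1.** *In either model,*
$$
\psi_w=\frac G\pi\Big(r_w\,\big(Y-\mu(Z,X)\big)+\mu_w(X)-\theta_w\Big)
+\frac{I_w}{\pi}\,\frac{\gamma(X)}{1-\gamma(X)}\,\frac{\mu(Z,X)-\mu_w(X)}{e_w(X)}.
$$

1. *If treatment is observed in the observational sample, then $r_w=\mathbf 1\{W=w\}/q_w(S,X)$, where $q_w(s,x)=P_*(W=w\mid S(w)=s,X=x,G=1)$.*
2. *If it is not observed, then*
$$
r_w=\frac{\gamma(X)}{1-\gamma(X)}\,\frac{1-\gamma(S,X)}{\gamma(S,X)}\,\frac{e_w(S,X)}{e_w(X)}.
$$

**Corollary 3.2.** *Let $\sigma^2(Z,X)$ be the variance of $K$. In either model, the efficiency bound for $\tau$ is*
$$
\mathbb E\left[\frac{\gamma(X)}{\pi^2}\left(\int(r_1-r_0)^2\sigma^2\,dH+\big(\mu_1(X)-\mu_0(X)-\tau\big)^2+\sum_{w=0}^1\frac{\gamma(X)}{\lambda_w(X)}\int(\mu-\mu_w)^2\,dF_w\right)\right].
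$$

The next result is local just-identification in the sense of Chen and Santos (2018).

**Theorem 3.2.** *In either model, the tangent space is $L_0^2(P)$. Hence the influence functions in Theorem 3.1 are unique. If $q(Z,X)<1$ almost surely, both theorems also hold when only two-sided submodels are admitted.*

**Remark 3.1.** Chen and Ritzwoller (2021) differentiate under the integral sign without listing conditions for doing so. Some condition is needed, since (3.2) does not make even an ordinary mean differentiable. Under uniform overlap, (R2) asks only for bounded second moments, while (R1) allows unbounded weights. The proof of uniqueness uses only tilts. Under any other definition of regularity that admits tilts, (3.1) is therefore still the only possible influence function.

**Remark 3.2.** Chen and Ritzwoller (2021) index submodels by a two-sided interval and let $q_w$ vary freely, which implicitly treats $P$ as an interior point. Appendix B shows that uniqueness for two-sided submodels fails whenever $P(q(Z,X)=1)>0$. The last condition in Theorem 3.2 thus cannot be weakened. For one-sided submodels no such condition is needed.

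## 4. Conclusion

The efficiency theory of both models rests on the identity (1.1) and the inequality (2.2). The identity gives the derivative of the estimand, and the inequality determines the available perturbations. Once these are established, the two models differ only in the definition of $Z$.

## Appendix A: Proofs of the Results in the Main Text

### A.1. Proof of Theorem 2.1

By Assumptions 2.1 and 2.2, $Z(w)$ has law $F_w$ given $X$ and $G=1$. Since $Z$ equals $Z(0)$ or $Z(1)$, the union bound gives (2.2).

Suppose that treatment is observed. By Assumption 2.4 and (2.1), the law of $Y(w)$ given $Z(w)$, $X$, $G=1$ is unchanged by also conditioning on $W=w$. It is therefore $K$, evaluated at $(Z(w),X)$.

Suppose that treatment is not observed. By Assumptions 2.2 and 2.1, the law of $Y(w)$ given $X$, $G=1$ is that of $Y$ given $X$, $I_w=1$. By Assumptions 2.5 and 2.3 and (2.1), the law of $Y$ given $Z$, $X$, $I_w=1$ is $K$.

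In both cases, $Y(w)$ has law $\int K\,dF_w$ given $X$ and $G=1$. Averaging over $X$ finishes the proof. ∎

### A.2. Proof of Theorem 3.1

We show that $\psi_w$ is an influence function for $\theta_w$. Efficiency follows because the tangent space is all of $L_0^2(P)$, as Appendix A.3 shows independently. The statement for $\tau$ follows by subtraction.

**The Exact Identity.** By their definitions, the weights satisfy
$$
\mathbb E[\alpha_3\mid Z,X]=\mathbb E[\alpha_2\mid Z,X],\qquad \mathbb E[\alpha_2\mid X]=\mathbb E[\alpha_1\mid X].
$$
Since $\alpha_3$ vanishes unless $G=1$ and $\alpha_2$ vanishes unless $I_w=1$, iterated expectations give
$$
\mathbb E[\alpha_3f]=\mathbb E\Big[\alpha_2\int f\,dK\Big]=\mathbb E\Big[\alpha_1\iint f\,dK\,dF_w\Big]=\mathbb E_{R_w}[f] \tag{A.1}
$$
for every nonnegative $f(Y,Z,X)$. Thus $\mathbb E[\alpha_jf]=\mathbb E_{R_w}[f]$ when $f$ is a function of $X$, $(Z,X)$ or $(Y,Z,X)$, for $j=1,2,3$ respectively. This extends to signed $f$ whenever $\alpha_jf$ is integrable.

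For $Q\in\mathcal P$, put $\psi^Q=\sum_j\alpha_j^Q\varepsilon_j$, using versions with positive denominators. Suppose its terms are integrable under $P$ and $Q$. Applying (A.1) under $Q$ gives
$$
\mathbb E_Q[\psi^Q]=\mathbb E_{R_w^Q}[\varepsilon_1+\varepsilon_2+\varepsilon_3]=\mathbb E_{R_w^Q}[Y-\theta_w(P)]=\theta_w(Q)-\theta_w(P). \tag{A.2}
$$
Under $P$, we have
$$
\mathbb E[\varepsilon_1\mid G=1]=\mathbb E[\varepsilon_2\mid X,I_w=1]=\mathbb E[\varepsilon_3\mid Z,X,G=1]=0.
$$
Hence $\mathbb E_P[\psi^Q]=0$, and (1.1) follows. Taking $Q=P$ shows that $\psi_w$ has mean zero.

**Continuity of the Weights.** Let $P_t$ be a submodel. For an event $A$ and a random vector $V$, put $k_t=P_t(A\mid V)$ and $s=\operatorname{sign}(k_t-k_0)$. Then
$$
\mathbb E_P|k_t-k_0|=\int s\,(k_t-\mathbf 1_A)\,d(P-P_t)\le\int|p-p_t|\,d\nu\to0.
$$
The weights are products and ratios of such probabilities, with positive limiting denominators. So $\psi^{P_t}\to\psi_w$ in $P$-probability.

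**Passage to the Limit.** We use the classical square-root argument (cf. Bickel et al., 1993, Appendix A.5). If $f_t\to f$ in $P$-probability and $\int f_t^2\,d(P+P_t)$ is bounded, then
$$
\begin{aligned}
\frac1t\int f_t\,d(P_t-P)&=\int f_t\,(\sqrt{p_t}+\sqrt p)\,\frac{\sqrt{p_t}-\sqrt p}{t}\,d\nu\\
&=\mathbb E_P\Big[f_t\,\frac{1+\sqrt{p_t/p}}2\,h\Big]+o(1)\ \longrightarrow\ \mathbb E_P[fh].
\end{aligned} \tag{A.3}
$$
The second equality follows from (3.2) and the Cauchy–Schwarz inequality. For the limit, the factor multiplying $h$ is bounded in $L^2(P)$ and tends to $f$ in probability, so it tends to $f$ weakly.

Under (R1), take $f_t=\psi^{P_t}$. Then (1.1) and (A.3) show that the derivative of $\theta_w$ is $\mathbb E[\psi_wh]$.

Under (R2), the weights have uniformly bounded versions, and $\mu,\mu_w\in L^2(P)$ by Jensen's inequality and overlap. Let $f_t$ be $\psi^{P_t}$ with each $m\in\{\mu,\mu_w\}$ replaced by $m_t=m\mathbf 1\{|m|\le1/t\}$. We have
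$$
\mathbb E_P|m-m_t|\le t\,\mathbb E_P\big[m^2\mathbf 1\{|m|>1/t\}\big]=o(t),
$$
$$
\mathbb E_{P_t}[m_t^2]\le2\,\mathbb E_P[m^2]+2t^{-2}\int(\sqrt{p_t}-\sqrt p)^2\,d\nu=O(1).
$$
The truncated residuals still telescope, so $\mathbb E_{P_t}[f_t]=\theta_w(P_t)-\theta_w(P)$ as in (A.2). The first bound gives $\mathbb E_P[f_t]=o(t)$, and the second permits (A.3). The derivative is again $\mathbb E[\psi_wh]$.

For a two-sided submodel, apply the result also to $t\mapsto P_{-t}$. ∎

### A.3. Proof of Theorem 3.2

Let $\kappa=1-q$ be the slack in (2.2), and put $c_w(X)=\int q\,dF_w$. Overlap gives $F_w\ll H$, so $q>0$ almost everywhere under $F_w$. Since $H=q(F_0+F_1)$ has mass one,
$$
c_0+c_1=1,\qquad\int\kappa\,dF_{1-w}=c_w>0. \tag{A.4}
$$

**Lemma A.1.** *A law of $B$ that satisfies (2.1), (2.2) and $\mathbb E_{R_w}|Y|<\infty$ for $w=0,1$ belongs to $\mathcal P$.*

*Proof.* Draw $(X,G,(1-G)W)$ from the given law. Then make the following draws, using only $X$ and fresh randomness.

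1. Set $T=w$ with probability $c_w$.
2. Given $T=w$, draw $Z(w)$ from $qF_w/c_w$ and, independently, $Z(1-w)$ from $\kappa F_{1-w}/c_w$. Both are probability laws by (A.4).
3. Draw each $Y(w)$ independently from $K(\cdot\mid Z(w),X)$.

Set $W=T$ when $G=1$. Given $X$, the variable $Z(w)$ has law $qF_w+\kappa F_w=F_w$, and $Z(T)$ has law $qF_0+qF_1=H$. So the construction reproduces the observed law.

Assumptions 2.1 and 2.2 hold because the three steps use only $X$. Given $(X,G,W,Z(0),Z(1))$, the law of $Y(w)$ is $K(\cdot\mid Z(w),X)$. This gives integrability and Assumption 2.4. When $Z=S$, it also shows that $Y$ has law $K(\cdot\mid S,X)$ given $(X,G,W,S)$, which gives Assumptions 2.3 and 2.5. ∎

For small $t$, a tilt preserves overlap and multiplies $R_w$ by a bounded density. By Lemma A.1, it stays in $\mathcal P$ as long as it preserves (2.2).

**Admissible Tilts.** Let $U=(X,G,(1-G)W)$, so that $H$, $F_0$ and $F_1$ are the laws of $Z$ given $U$. A tilt by a function of $U$ leaves these laws unchanged. It is therefore admissible for both signs of $t$.

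Next, write $\kappa=\kappa(Z,X)$. For any function $u(B)$ with values in $[0,1]$, put
$$
h_u=(1-2G)\big(u\,\mathbb E[\kappa\mid U]-\kappa\,\mathbb E[u\mid U]\big).
$$
Then $|h_u|\le1$ and $\mathbb E[h_u\mid U]=0$, so the tilt multiplies the conditional law of $B$ given $U$ by $1+th_u$. Moreover, $h_u\le\kappa$ when $G=1$, and $h_u\ge-\kappa$ when $G=0$. For $0\le t\le1/2$, it follows that
$$
H^{P_t}\le\Big(1+\frac\kappa2\Big)(1-\kappa)(F_0+F_1)\le\Big(1-\frac\kappa2\Big)(F_0+F_1)\le F_0^{P_t}+F_1^{P_t}.
$$
Thus $h_u$ is a score. If $u\le\kappa$, then $|h_u|\le\kappa$, and the same inequalities hold for $|t|\le1/2$.

**The Tangent Space.** Let $f\in L_0^2(P)$ be orthogonal to all of these scores. For every $u$,
$$
0=\mathbb E[fh_u]=\mathbb E\Big[u\,(1-2G)\big(f\,\mathbb E[\kappa\mid U]-\mathbb E[f\kappa\mid U]\big)\Big].
$$
Therefore
$$
f\,\mathbb E[\kappa\mid U]=\mathbb E[f\kappa\mid U].
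$$
If $\kappa>0$ almost surely, the two-sided choices $u=\kappa\mathbf 1_A$, with $A$ an arbitrary event, already give this equation.

By (A.4) and $F_w\ll H$, we have $\mathbb E[\kappa\mid U]>0$. So $f$ is a function of $U$. It has mean zero and is orthogonal to every bounded mean-zero function of $U$, so $f=0$. The tangent space is thus $L_0^2(P)$. Two influence functions differ by a function orthogonal to this space, and hence coincide. ∎

**Remark A.1.** The proof also applies if the model requires the four probabilities $P_*(W=w,G=g\mid S,X)$ to be bounded away from zero, as in Chen and Ritzwoller (2023). Tilts preserve such bounds on the observable probabilities, with a smaller constant. When $Z=S$, Lemma A.1 gives $P_*(W=w\mid S,X,G=1)=dF_w/d(F_0+F_1)$, which is then bounded away from zero as well.

### A.4. Proof of Corollaries 3.1 and 3.2

Substitute $\alpha_3=Gr_w/\pi$ and $\lambda_w(X)=(1-\gamma(X))e_w(X)$ into (3.1). When $Z=S$, the identity $\lambda_w(S,X)=(1-\gamma(S,X))e_w(S,X)$ gives the stated $r_w$. When $Z=(W,S)$, the law $F_w$ is concentrated on $\{W=w\}$. There $H=q_wF_w$, because $Z(w)$ has law $F_w$ given $X$ and $G=1$. This proves Corollary 3.1.

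For Corollary 3.2, expand $\mathbb E[(\psi_1-\psi_0)^2]$. The cross terms vanish because $G$, $I_0$ and $I_1$ indicate disjoint events and $\mathbb E[\varepsilon_3\mid Z,X,G=1]=0$. Conditioning the squared terms on $X$ gives the formula. ∎

## Appendix B: Two-Sided Submodels at the Boundary

**Theorem B.1.** *In either model, suppose that $P(q(Z,X)=1)>0$. Then a nonzero $\varphi\in L_0^2(P)$ is orthogonal to the score of every two-sided submodel. Influence functions relative to these submodels are therefore not unique.*

*Proof.* Let $D=\mathbf 1\{q(Z,X)=1\}$ and $d_w(X)=\int D\,dF_w$, so that $\int D\,dH=d_0+d_1$. For $Q\in\mathcal P$, define
$$
\varphi^Q=\gamma^Q\lambda_0^Q\lambda_1^Q\left(\sum_{w=0}^1\frac{I_w}{\lambda_w^Q}(D-d_w)-\frac G{\gamma^Q}(D-d_0-d_1)\right),
$$
where all the probabilities are conditional on $X$. These functions are uniformly bounded and have mean zero under $P$. By (2.2) under $Q$,
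$$
\mathbb E_Q[\varphi^Q]=\mathbb E_Q\Big[\gamma^Q\lambda_0^Q\lambda_1^Q\int D\,d\big(F_0^Q+F_1^Q-H^Q\big)\Big]\ge0.
$$
Set $\varphi=\varphi^P$. Applying (A.3) with $f_t=\varphi^{P_t}$ gives $\mathbb E[\varphi h]\ge0$ for every score $h$. For a two-sided submodel, $-h$ is also a score, so $\mathbb E[\varphi h]=0$.

Finally, $\int\kappa\,dH>0$ implies $d_0+d_1<1$. Thus $\varphi\ne0$ on $\{G=1,D=1\}$, which has positive probability by (2.1). ∎

**Remark B.1.** At such a point the formula can also fail to be efficient relative to two-sided submodels. Take no covariates, $\pi=e_0=e_1=1/2$, a binary $S$, and $K=N(S,1)$. Then $\mathbb E[(\psi_1-\psi_0)\varphi]$ is a positive multiple of
$$
\operatorname{Cov}_{F_1}(S,D)-\operatorname{Cov}_{F_0}(S,D).
$$

- With treatment observed, let $S$ have mean $1/2$ in both experimental arms. Let $H$ put mass $1/2$ on $(1,1)$ and $1/6$ on each other point. The difference of covariances is $1/4$.
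- With treatment unobserved, let $S$ have means $1/2$, $1/4$ and $3/4$ under $F_1$, $F_0$ and $H$. The difference is $1/16$.

Both laws belong to $\mathcal P$ by Lemma A.1 and satisfy uniform overlap. In each, subtracting a suitable multiple of $\varphi$ from $\psi_1-\psi_0$ gives a two-sided influence function with strictly smaller variance.
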